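# Learning Many Linear Quadratic Regulators with a Shared Basis

Claude

*Autonomous unpublished manuscript*

## Abstract

The theory of adaptive control mostly concerns a single unknown system, although controllers are often deployed on fleets of related ones. We study $P$ linear quadratic regulators, with state dimension $d_x$ and input dimension $d_u$, whose dynamics lie in an unknown $r$-dimensional space of matrices. Lee, Toso, Zhang, Anderson and Matni [9] bounded the regret of each system by $\widetilde O(\sqrt{rd_uT}+T^{3/4}/P^{1/5})$ and asked whether the second term can be reduced to $\sqrt{T/P}$. We show that it can. Our polynomial-time algorithm, **Shared-LQR**, gives every system of typical leverage a regret of
$$\widetilde O\Big(\sqrt{rd_uT}+\sqrt{rd_xd_u^2T/P}\Big),$$
up to a lower-order term. The same bound holds for the fleet average with no diversity assumption, and no initial estimate of the basis is needed. For $d_u\le d_x$ and $r\ge2$ we prove a matching lower bound. We also show that the worst case is exceptional. If $P\ge2r$ and $r\le d_x(d_x-d_u)$, the same algorithm has regret polylogarithmic in $T$ on almost every fleet.

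## 1 Introduction

An adaptive controller must regulate a system while learning it. These goals conflict. Under a fixed feedback law $u=Kx$, the trajectory of $x_{t+1}=Ax_t+Bu_t+w_t$ reveals only $A+BK$. Separating $A$ from $B$ requires perturbing the input, and the resulting regret is of order $\sqrt{d_xd_u^2T}$ [14].

A fleet of related systems should be able to share this cost. A standard model of relatedness writes each matrix $[A\ B]$ as a combination of $r$ unknown basis matrices [9, 11]. Yet the best known general regret bound for this model grows as $T^{3/4}$, so over long horizons it is worse than the bound for learning each system alone. Whether a $\sqrt{T/P}$ dependence is possible is the question posed in the conclusion of [9].

We answer it using an idea from the multi-task reinforcement learning work of Pacchiano, Nachum, Tripuraneni and Bartlett [12]. They treat the $P$ model matrices as one low-rank object and control the *sum* of the tasks' errors, each measured in that task's own design. This bound depends on the number of joint parameters. It requires neither recovery of the basis nor a well-conditioned design in any one task.

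Both features matter in control. The first leads to the optimal worst-case rate, once we determine how the joint error is divided among the systems (Section 4). The second lets us fit the fleet from unperturbed trajectories, for which every individual design is singular. For almost every fleet the joint fit is nevertheless well conditioned, so exploration can stop (Section 5).

## 2 Related Work

For one system, $\sqrt T$ regret was obtained by optimism in [1] and by certainty equivalence in [10]. Simchowitz and Foster [14] determined the dependence on dimension. We use their perturbation bound, and our lower bound adapts their family of hard systems. Ziemann and Sandberg [17] give related lower bounds for structured models.

Joint identification with a shared basis was studied by Modi et al. [11], and control with a fixed approximate basis by Lee, Rantzer and Matni [8]. The closest work is [9]. Its general bound is
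$$c_0\log^9T+c_1\sqrt{rd_uT}\log^2T+c_2\,T^{3/4}P^{-1/5}\log^2(PT).$$
It assumes full-rank weights and an initial basis within distance $O(P^{-2/5})$ of the truth, and its requirements depend on the conditioning of the weights. That work obtains $\widetilde O(\sqrt{T/P})$ under an additional excitation assumption. Our worst-case bound needs no such assumption. Fallah et al. [4] study a different model, with clustered and possibly corrupted systems.

Joint error bounds for low-rank tasks appear in [6] for value-based learning and in [12] for model-based learning. Our estimator with exploration also uses a known device, namely multiplying estimates from two data splits to remove the noise covariance [3, 7].

Logarithmic regret is known for one system given side information, such as knowledge of $A$, of $B$, or of a suitable constraint set [2, 5, 8]. It is also classical that several different feedback laws can identify a system in closed loop [15]. In Section 5 the different laws are the optimal controllers of different systems, so using them costs nothing.

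## 3 Preliminaries

A system evolves as $x_{t+1}=Ax_t+Bu_t+w_t$ from $x_1=0$ and incurs costs $c_t=x_t^\top Qx_t+\|u_t\|^2$, with known $Q\succeq I$. Write
$$\Theta=[A\ B],\qquad d=d_x+d_u,\qquad D=d_xd_u.$$
For a stabilizing gain $K$, let
$$F=A+BK,\qquad V_K=\sum_{s\ge0}(F^\top)^s(Q+K^\top K)F^s,\qquad J(K)=\operatorname{tr}V_K.$$
The optimal gain is $K_\star=\mathcal K(\Theta)=-(I+B^\top V_\star B)^{-1}B^\top V_\star A$, where $V_\star$ is the stabilizing solution of the Riccati equation. With $J_\star=\operatorname{tr}V_\star$, the regret is
$$R(T)=\mathbb E\sum_{t=1}^Tc_t-TJ_\star .$$

**Assumption 3.1 (Boundedness).** The learner knows $\kappa\ge2$ and a stabilizing gain $K_0$ such that $\|V_{K_0}\|\le\kappa$ and $\|B\|\le\kappa$. The noise vectors are independent, centered and $\kappa$-subgaussian, with identity covariance.

Unmarked matrix norms are operator norms. The letter $C$ denotes quantities bounded by a universal polynomial in $\kappa$.

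Call a stabilizing gain *regular* if $\|V_K\|\le2\kappa$. Since $F^\top V_KF\preceq V_K-I$, a regular gain satisfies
$$\|K\|^2\le2\kappa,\qquad \|F^s\|^2\le2\kappa\big(1-\tfrac1{2\kappa}\big)^s.\tag{1}$$

**Lemma 3.2 (Certainty equivalence).** If $\|\widehat\Theta-\Theta\|_F^2\le\kappa^{-10}/3000$, then $K=\mathcal K(\widehat\Theta)$ is defined and regular, and
$$\|K-K_\star\|_F^2\le J(K)-J_\star\le142\kappa^8\|\widehat\Theta-\Theta\|_F^2 .$$

*Proof.* Existence, stability and the right inequality are Theorem 3 of [14], in the form quoted in [9], since $\|V_\star\|\le\kappa$. Completing the square gives
$$V_K-V_\star=\sum_{s\ge0}(F^\top)^s(K-K_\star)^\top(I+B^\top V_\star B)(K-K_\star)F^s .$$
The term $s=0$ gives the left inequality. The difference is positive semidefinite with trace at most one, so $K$ is regular. ∎

A *phase* consists of $\tau$ steps of $u_t=Kx_t+\sigma z_t$. Here $K$ is regular, $\sigma\in[0,1]$, and the $z_t$ are independent uniform sign vectors. Within a phase we index time from $0$ and define
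$$\Gamma=\sum_{t<\tau}x_tx_t^\top,\qquad \widehat F=\Big(\sum_{t<\tau}x_{t+1}x_t^\top\Big)\Gamma^\dagger,\qquad Y=\frac1{\sigma\tau}\sum_{t<\tau}x_{t+1}z_t^\top\quad(\sigma>0).$$
We identify $d_x\times d_u$ matrices with vectors in $\mathbb R^D$.

**Lemma 3.3.** Consider a phase started from a fixed $x_0$ with $\|x_0\|^2\le\tau$.

(a) Its first $n\le\tau$ steps have expected cost at most $nJ_\star+\tau(J(K)-J_\star)+C(\|x_0\|^2+d_u\sigma^2\tau)$.

(b) Let $\sigma=0$, $q\ge2$ and $\tau\ge Cq^3d_x^2$. With probability at least $1-3e^{-q}$, we have $\Gamma\succeq\tau I/2$ and $\|\widehat F-F\|_F^2\le Cq^3d_x^2/\tau$.

(c) Let $\sigma>0$ and $v=C/(\sigma^2\tau)$. The vector $N=Y-B$ satisfies
$$\mathbb EN=0,\qquad \mathbb ENN^\top\preceq vI,\qquad(\mathbb E\|N\|^q)^{1/q}\le q^{3/2}\sqrt{vD}\quad\text{for all }q\ge2.\tag{2}$$

The proof is in Appendix A.

## 4 Shared Structure Model

The learner controls $P$ systems $\Theta_p=[A_p\ B_p]$ in parallel. Each satisfies Assumption 3.1, and their noises are independent. We assume
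$$\Theta_p=\Phi[\theta_p]:=\sum_{j=1}^r\theta_{p,j}\Phi_j$$
for unknown matrices $\Phi_j$ and weights $\theta_p\in\mathbb R^r$. Equivalently, the matrix $\boldsymbol\Theta$ with columns $\operatorname{vec}\Theta_p$ has rank at most $r$. We take $r\le\min\{P,D\}$, since otherwise learning each system alone already attains the rate below. Write $R_p(T)$ for the regret of system $p$, and let $\Lambda=\lceil\log(3dPT)\rceil$.

The *leverage* $\ell_p$ is the $p$th diagonal entry of the orthogonal projector onto the row space of $\boldsymbol\Theta$. Put $\mu_p=P\ell_p/r$. The average of the $\mu_p$ is always at most one. If $P^{-1}\sum_p\theta_p\theta_p^\top\succeq\nu I$, then $\mu_p\le\|\theta_p\|^2/(r\nu)$. Thus the usual diversity condition bounds every $\mu_p$ independently of $P$.

**Theorem 4.1 (Informal).** A polynomial-time algorithm achieves regret $\widetilde O(\sqrt{rd_uT}+\sqrt{rd_xd_u^2T/P})$ on average over the fleet, and for each system with $\mu_p=O(1)$.

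The algorithm uses two joint estimators.

**Estimation with exploration.** Two consecutive phases give estimates $Y_p,Y_p'$ of each $B_p$. Let $\Pi_p$ project onto the eigenvectors for the $r$ largest eigenvalues of
$$\widehat S_p=\tfrac12\sum_{j\ne p}\big(Y_jY_j'^\top+Y_j'Y_j^\top\big).$$
Given a radius $\xi$, define
$$\widehat B_p=\text{the point of }\{b:\|b-Y_p\|\le\xi\}\text{ closest to }\Pi_pY_p.\tag{3}$$

**Lemma 4.2.** Suppose the pairs $(Y_p,Y_p')$ are independent across systems. Suppose $N_p=Y_p-B_p$ satisfies (2), and $N_p'=Y_p'-B_p$ satisfies (2) conditionally on $N_p$. Then $\|\widehat B_p-B_p\|_F\le2\xi$ whenever $\|N_p\|\le\xi$, and
$$\mathbb E\big[\|\widehat B_p-B_p\|_F^2\,\mathbf 1\{\|N_p\|\le\xi\}\big]\le rv+C\ell_p\big(\xi^2+v\Lambda^5(D+\sqrt{DP})\big).$$

The proof is in Appendix B.1. For $\xi^2=\widetilde O(vD)$, these bounds sum to $\widetilde O(vr(P+D))$. This is a joint error budget of the kind used in [12], and the lemma also bounds each system's share of it. No singular value of $\boldsymbol\Theta$ appears.

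**Estimation without exploration.** Given gains $K_p$, define the closed-loop map
$$\mathcal L(\mathbf X)=\Big(X_p\begin{bmatrix}I\\K_p\end{bmatrix}\Big)_{p\le P}.$$
Unperturbed phases give an estimate $\widehat{\mathbf F}=(\widehat F_p)_p$ of $\mathcal L(\boldsymbol\Theta)$. Following [12], we would like to minimize $\|\mathcal L(\mathbf X)-\widehat{\mathbf F}\|_F$ over matrices of rank $r$. To do this efficiently, we linearize the constraint.

If $\overline{\boldsymbol\Theta}$ has rank $r$ and singular vector matrices $U,W$, its tangent space is
$$\mathcal T(\overline{\boldsymbol\Theta})=\{\mathbf X:(I-UU^\top)\mathbf X(I-WW^\top)=0\}.$$
Set
$$\widehat{\mathbf X}=\arg\min_{\mathbf X\in\mathcal T(\overline{\boldsymbol\Theta})}\|\mathcal L(\mathbf X)-\widehat{\mathbf F}\|_F,\qquad \alpha=\min_{\mathbf X\in\mathcal T(\overline{\boldsymbol\Theta}),\ \|\mathbf X\|_F=1}\|\mathcal L(\mathbf X)\|_F.\tag{4}$$

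**Lemma 4.3.** Suppose the gains are regular, $\|\overline{\boldsymbol\Theta}-\boldsymbol\Theta\|_F\le\beta$, and $\|\widehat{\mathbf F}-\mathcal L(\boldsymbol\Theta)\|_F\le\sqrt P\zeta$. If $\alpha>0$ and the $r$th singular value $s$ of $\overline{\boldsymbol\Theta}$ is at least $2\beta$, then
$$\|\widehat{\mathbf X}-\boldsymbol\Theta\|_F\le\eta:=\frac{\sqrt P\zeta+4\kappa\beta^2/s}{\alpha}.\tag{5}$$

*Proof.* Extend $U,W$ to orthonormal bases and write $\boldsymbol\Theta$ in blocks $M_{ij}$. The smallest singular value of $M_{11}$ is at least $s/2$, and $\|M_{12}\|_F^2+\|M_{21}\|_F^2\le\beta^2$. The rank constraint forces $M_{22}=M_{21}M_{11}^{-1}M_{12}$. Hence the projection $\mathbf X_\star$ of $\boldsymbol\Theta$ onto the tangent space is within $\beta^2/s$ of $\boldsymbol\Theta$.

By (1), $\alpha\le\|\mathcal L\|\le2\kappa$. Since least squares is an orthogonal projection,
$$\alpha\|\widehat{\mathbf X}-\mathbf X_\star\|_F\le\|\widehat{\mathbf F}-\mathcal L(\mathbf X_\star)\|_F\le\sqrt P\zeta+2\kappa\beta^2/s .$$
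The triangle inequality gives (5). ∎

The radius $\eta$ is computable, so the learner can use it to decide whether to explore. Choose $C_0$, and then $C_1$, to be sufficiently large polynomials in $\kappa$. Set
$$\tau_k=2^kC_1d^2\Lambda^3,\qquad \rho=r(1+D/P),\qquad n_k=\sqrt{\rho\tau_k/d_u}+\tau_0/2,$$
$$\zeta_k^2=\frac{C_0d_x^2\Lambda^3}{\tau_k},\qquad \xi_k^2=\frac{C_0D\Lambda^3}{n_k},\qquad\varepsilon_k=\zeta_k+4\kappa\xi_k .$$
Since $\rho\le2D$, these choices give $n_k\le\tau_k$ and $1/n_k\le\varepsilon_k^2\le\kappa^{-10}/3000$.

> **Algorithm 1: Shared-LQR.** Start from the given gains $K_{p,0}$. For epochs $k=0,1,\dots$, until time $T$:
>
> 1. Run a phase of length $\tau_k$ with gains $K_{p,k}$ and $\sigma=0$. Compute each $\widehat F_p$.
> 2. If $k\ge1$, let $\overline{\boldsymbol\Theta}$ be a best rank-$r$ approximation of $\widehat{\boldsymbol\Theta}_k$. With $\beta=2\sqrt P\varepsilon_{k-1}$ and $\zeta=\zeta_k$, test whether $s\ge2\beta$, $\alpha>0$ and $\eta^2\le1/n_k$. If so, set $\widehat{\boldsymbol\Theta}_{k+1}=\widehat{\mathbf X}$.
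> 3. If $k=0$ or the test fails, run two more phases of length $\tau_k$ with the same gains and $\sigma^2=n_k/\tau_k$. Compute (3) with radius $\xi_k$, and set $\widehat\Theta_{p,k+1}=[\widehat F_p-\widehat B_pK_{p,k},\ \widehat B_p]$.
> 4. Set $K_{p,k+1}=\mathcal K(\widehat\Theta_{p,k+1})$.
>
> *Safeguard.* If a state has $\|x\|^2>\tau_0$, or a new gain is undefined or has $\|K\|^2>2\kappa$, every system uses $u=K_{p,0}x$ from then on.

Each step uses only linear least squares, spectral decompositions and Riccati equations of polynomial size.

**Limitations.** The algorithm knows $T$, $r$ and $\kappa$, and the rank constraint must hold exactly. We do not claim that the linear dependence on $\mu_p$ below is optimal. Some dependence is necessary, however. A fleet made of $P-1$ copies of a known system and one arbitrary system has rank at most two, and the last system faces the single-system lower bound however large $P$ is.

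**Theorem 4.4.** Shared-LQR satisfies, for every system $p$,
$$R_p(T)\le C\left(\sqrt{rd_uT}+(1+\mu_p\Lambda^5)\sqrt{\frac{rd_xd_u^2T}{P}}+d^3\Lambda^4\right).$$

The proof is in Appendix B.2. This answers the question of [9] and also removes the logarithms from their $\sqrt{rd_uT}$ term. Averaging over $p$ removes the leverage.

**Corollary 4.5.** For every fleet of rank at most $r$,
$$\frac1P\sum_pR_p(T)\le C\Big(\sqrt{rd_uT}+\Lambda^5\sqrt{rd_xd_u^2T/P}+d^3\Lambda^4\Big).$$

**Theorem 4.6.** There are absolute constants $c,c'>0$ with the following property. Let $d_u\le d_x$, $2\le r\le\min\{P,D\}$ and $T\ge c'd_x^3$. For every algorithm there is a fleet of rank at most $r$, with $\kappa=2$, $Q=I$ and Gaussian noise, on which
$$\frac1P\sum_pR_p(T)\ge c\Big(\sqrt{rd_uT}+\sqrt{rd_xd_u^2T/P}\Big).$$

The proof is in Appendix B.3. In this range, for constant $\kappa$ and $T\ge d^6$, the minimax average regret is therefore $\widetilde\Theta(\sqrt{\rho d_uT})$.

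A parameter count explains the rate. Only the matrices $B_p$ require exploration. Together they have about $r(P+D)$ degrees of freedom, or $\rho$ per system. The single-system rate $\sqrt{Dd_uT}$ has the same form, with $D$ in place of $\rho$.

## 5 Shared-LQR without Exploration

For one system, the perturbations $\Delta[-K_\star,\ I]$ are invisible under optimal control. In a fleet, the invisible perturbations of different systems must also preserve the rank constraint. This may rule all of them out.

Call a fleet *self-exciting* if $\boldsymbol\Theta$ has rank exactly $r$ and the map $\mathcal L$ formed from the optimal gains is injective on $\mathcal T(\boldsymbol\Theta)$.

**Theorem 5.1.** On a self-exciting fleet, Shared-LQR satisfies $R_p(T)\le C_\star\log^9T$ for all $p$ and all $T\ge2$. The constant $C_\star$ depends on the fleet and on $\kappa$, but not on $T$.

The algorithm is not told that the fleet is self-exciting. The test in Step 2 detects it. The next result shows that the condition usually holds.

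**Theorem 5.2.** Suppose $P\ge2r$ and $r\le d_x(d_x-d_u)$. Among the parameters $(\Phi_1,\dots,\Phi_r,\theta_1,\dots,\theta_P)$ for which all systems are stabilizable, those whose fleet is not self-exciting have Lebesgue measure zero.

Both proofs are in Appendix C. When $d_u\le d_x/2$, the condition on $r$ covers our whole range $r\le D$. For example, two generic underactuated systems with proportional dynamics can be controlled with polylogarithmic regret, even though neither their matrices nor their ratio is known.

## 6 Conclusion

We showed that learning a shared basis for $P$ regulators costs order $\sqrt{T/P}$ per system, and we determined the minimax average regret up to logarithms when $d_u\le d_x$ and $r\ge2$. Joint estimation also removes the $\sqrt T$ cost entirely on almost every fleet in the range of Theorem 5.2. The optimal dependence on an individual system's leverage, and the minimax rate when $d_u>d_x$, remain open.

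## A Proofs from Section 3

*Proof of Lemma 3.3.* For (a), the Lyapunov equation gives
$$\mathbb E\big[c_t+x_{t+1}^\top V_Kx_{t+1}-x_t^\top V_Kx_t\big]=J(K)+\sigma^2\operatorname{tr}(I+B^\top V_KB).$$
Sum this over $t<n$.

For the other parts, put $a_t=1+\|F^tx_0\|$. By (1), $\sum_{t\le\tau}a_t^2\le C\tau$, and $x_t-F^tx_0$ is $C$-subgaussian. Hence for unit vectors $y$ and $q\ge2$,
$$\|\langle y,x_t\rangle\|_{L^q}\le C\sqrt q\,a_t.\tag{6}$$
The three sequences
$$w_tx_t^\top,\qquad w_tw_t^\top-I,\qquad x_{t+1}z_t^\top-\sigma B$$
are martingale differences. By (6) and Cauchy–Schwarz, their entries have $L^q$ norm at most $Cqa_t$. Let $M$ be a sum of the first $n\le\tau$ terms of one sequence, and let $m$ be its number of entries. Apply Lemma D.1 to each entry, and then the triangle inequality in $L^{q/2}$, to obtain
$$\big\|\,\|M\|_F\big\|_{L^q}\le Cq^{3/2}\sqrt{m\tau}.\tag{7}$$

For (b), Markov's inequality shows that $\|M\|_F$ exceeds $e$ times this bound with probability at most $e^{-q}$. Apply this to the sums in
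$$\Gamma\succeq\sum_{t\le\tau-2}\big(w_tw_t^\top+Fx_tw_t^\top+w_tx_t^\top F^\top\big).$$
It gives $\Gamma\succeq(\tau-1-Cq^{3/2}d_x\sqrt\tau)I\succeq\tau I/2$. A third application bounds $\widehat F-F=(\sum_{t<\tau}w_tx_t^\top)\Gamma^{-1}$.

For (c), the mean and moment statements follow from the martingale property and (7). If $\|U\|_F=1$, then
$$\langle U,x_{t+1}z_t^\top-\sigma B\rangle=(Fx_t+w_t)^\top Uz_t+\sigma\big(z_t^\top B^\top Uz_t-\operatorname{tr}B^\top U\big).$$
The first term has second moment $\mathbb E\|U^\top(Fx_t+w_t)\|^2\le Ca_t^2$. The second has second moment at most $2\|B^\top U\|_F^2\le2\kappa^2$. Martingale increments are orthogonal, so summing and dividing by $\sigma^2\tau^2$ proves the covariance bound. ∎

## B Proofs of Section 4

### B.1 Proof of Lemma 4.2

When $\|N_p\|\le\xi$, the ball in (3) contains $B_p$. Therefore
$$\|\widehat B_p-B_p\|_F\le\min\{2\xi,\ \|\Pi_pY_p-B_p\|\}.$$
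This proves the lemma when $\ell_p>1/2$. Assume now that $\ell_p\le1/2$.

Let $\mathbf B,\mathbf N,\mathbf N'$ have columns $B_j,N_j,N_j'$ for $j\ne p$, and let $G$ be the projector defining the leverages. From $\boldsymbol\Theta G=\boldsymbol\Theta$ we get $(1-\ell_p)B_p=\sum_{j\ne p}G_{jp}B_j$. Also $\sum_{j\ne p}G_{jp}^2=\ell_p(1-\ell_p)$. Hence
$$B_p=\mathbf Bh\quad\text{for some }h\text{ with }\|h\|^2\le2\ell_p.\tag{8}$$

Let the columns of $W$ be an orthonormal basis of the row space of $\mathbf B$, and set
$$\lambda=\|\mathbf NW\|^2+\|\mathbf N'W\|^2+\|\mathbf N\mathbf N'^\top\|.$$
For every unit vector $y$,
$$\big|y^\top\widehat S_py-\|\mathbf B^\top y\|^2\big|\le\|\mathbf B^\top y\|\big(\|\mathbf NW\|+\|\mathbf N'W\|\big)+\|\mathbf N\mathbf N'^\top\|\le\tfrac12\|\mathbf B^\top y\|^2+\lambda .$$
The kernel of $\mathbf B^\top$ has codimension at most $r$, so all eigenvalues of $\widehat S_p$ after the first $r$ are at most $\lambda$. For unit $y\in\ker\Pi_p$, the same display then gives $\|\mathbf B^\top y\|^2\le4\lambda$. Together with (8), this yields $\|(I-\Pi_p)B_p\|^2\le8\ell_p\lambda$. Since $\Pi_p$ is independent of $N_p$,
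$$\mathbb E\|\Pi_pY_p-B_p\|^2\le rv+8\ell_p\,\mathbb E\lambda .$$

It remains to bound $\mathbb E\lambda$. Taking $q=4\Lambda$ in (2) and bounding a maximum of $q$th powers by their sum gives
$$\mathbb E\max_j\|N_j\|^4\le C\Lambda^6(vD)^2,$$
and likewise for $N_j'$.

The matrix $\mathbf NW$ is a sum of independent centered rank-one matrices. Its variance parameter in Lemma D.2 is at most $\max\{rv,Dv\}=Dv$. The rows of $W$ have norm at most one, so that lemma gives $\mathbb E\|\mathbf NW\|^2\le C\Lambda^5vD$. The same holds for $\mathbf N'W$.

The matrices $N_jN_j'^\top$ are also independent and centered. Conditioning on $N_j$ shows that both $\mathbb E[\|N_j'\|^2N_jN_j^\top]$ and $\mathbb E[\|N_j\|^2N_j'N_j'^\top]$ are at most $v^2DI$. Lemma D.2 therefore gives
$$\mathbb E\|\mathbf N\mathbf N'^\top\|\le Cv\big(\sqrt{\Lambda DP}+\Lambda^4D\big).$$
Combining these bounds proves the lemma. ∎

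### B.2 Proof of Theorem 4.4

**An auxiliary process.** Run the algorithm indefinitely on the same noise, without the safeguard, and with two changes.

- At the start of a phase, reset to zero any state with $\|x\|^2>\tau_0$.
- If in epoch $k$ some $\widehat F_p$ has error above $\zeta_k$, or some $Y_p$ has error above $\xi_k$, replace $\widehat{\boldsymbol\Theta}_{k+1}$ by $\boldsymbol\Theta$.

We claim that in this process all gains are regular and
$$\|\widehat\Theta_{p,k+1}-\Theta_p\|_F\le\varepsilon_k\quad\text{for all }p,k.\tag{9}$$
Argue by induction, assuming no replacement occurs in epoch $k$. After Step 3, writing $F_p=A_p+B_pK_{p,k}$,
$$\widehat\Theta_{p,k+1}-\Theta_p=[\widehat F_p-F_p,\ 0]+(\widehat B_p-B_p)[-K_{p,k},\ I],\tag{10}$$
whose norm is at most $\zeta_k+4\kappa\xi_k$. In Step 2, rank-$r$ truncation at most doubles the distance to $\boldsymbol\Theta$. So if the test passes, Lemma 4.3 applies and the error is at most $n_k^{-1/2}\le\varepsilon_k$. Lemma 3.2 completes the induction.

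**Comparison with the algorithm.** For large $C_1$, (1) gives $\|F^{\tau_k}\|\le1/2$ in every phase. Induction over phases then shows that every auxiliary state satisfies $\|\,\|x_t\|\,\|_{L^q}\le C\sqrt{qd}$. Use this bound and Lemma 3.3 with $q=10\Lambda$. With probability at least $1-5PTe^{-10\Lambda}\ge1-T^{-2}$, no state exceeds its threshold and no replacement occurs by time $T$. On this event the two processes coincide.

In the actual algorithm, the safeguard ensures $\|u_t-K_{p,0}x_t\|^2\le C\tau_0$ at all times. By stability of $K_{p,0}$, the total cost of system $p$ has $L^2$ norm at most $CT\tau_0$. The exceptional event thus contributes at most $C\tau_0$ to its expectation. Since costs are nonnegative, it suffices to bound the auxiliary regret.

**Regret by epoch.** Epoch $0$ contributes at most $Cd\tau_0$. An epoch $k\ge1$ can begin before time $T$ only if $\tau_k\le2T$. By Lemmas 3.2 and 3.3(a), it contributes at most
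$$C\tau_k\,\mathbb E\|\widehat\Theta_{p,k}-\Theta_p\|_F^2+C\tau_0+Cd_un_k\Pr(\text{epoch }k\text{ runs Step 3}).\tag{11}$$

Conditionally on the history at the start of Step 3, the systems evolve independently. Lemma 3.3(c), applied to each of the two phases, verifies the hypotheses of Lemma 4.2 with $v=C/n_k$. If Step 3 is skipped, the squared error is at most $1/n_k$. Using (10), we obtain in either case
$$\mathbb E\|\widehat\Theta_{p,k+1}-\Theta_p\|_F^2\le C\zeta_k^2+\frac C{n_k}\Big(r+\ell_p\Lambda^5(D+\sqrt{DP})\Big).$$
Now
$$\frac{\tau_k}{n_k}\le\sqrt{\frac{d_u\tau_k}\rho},\qquad r\le\rho,\qquad \ell_p(D+\sqrt{DP})\le\mu_p\sqrt{2\rho}\,\sqrt{rD/P}.$$
Since $\tau_k=2\tau_{k-1}$, the quantity (11) is at most
$$C\sqrt{d_u\tau_k}\Big(\sqrt r+(1+\mu_p\Lambda^5)\sqrt{rD/P}\Big)+Cd^3\Lambda^3 .$$
There are $O(\Lambda)$ relevant epochs, and their values of $\sqrt{\tau_k}$ sum to $O(\sqrt T)$. ∎

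### B.3 Proof of Theorem 4.6

All constants in this proof are absolute. We may assume that all expected costs are finite.

**A local family.** Let $A^\circ=I/4$ and $B^\circ=\frac14\left[\begin{smallmatrix}I\\0\end{smallmatrix}\right]$. Denote the optimal gain, value matrix and closed loop of this system by $K^\circ,V^\circ,F^\circ$. As in [14], consider
$$\Theta(\Delta)=[A^\circ-\Delta K^\circ,\ B^\circ+\Delta],$$
where $\delta=\|\Delta\|_F$ is at most a small constant. Then $\|A\|,\|B\|\le1/3$, and Assumption 3.1 holds with $K_0=0$ and $\kappa=2$. The optimal $V,K,F$ for $\Theta(\Delta)$ satisfy
$$\|V\|\le9/8,\qquad\|K\|\le1/8,\qquad\|F\|\le3/8.$$
The smallest singular value of $F^\circ$ is at least $1/5$.

Under every $\Theta(\Delta)$, the gain $K^\circ$ has closed loop $F^\circ$ and value matrix $V^\circ\succeq V$. Lemma 3.2 therefore gives
$$\|K-K^\circ\|_F^2\le\operatorname{tr}(V^\circ-V)\le C\delta^2.$$
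Since $K^\circ+B^{\circ\top}V^\circ F^\circ=0$,
$$(I+B^\top VB)(K^\circ-K)=K^\circ+B^\top VF^\circ=\Delta^\top V^\circ F^\circ+B^\top(V-V^\circ)F^\circ .$$
Consequently, with the remainder measured in Frobenius norm,
$$\Delta^\top=(I+B^{\circ\top}V^\circ B^\circ)(K^\circ-K)(V^\circ F^\circ)^{-1}+O(\delta^2).\tag{12}$$

**Low regret implies accurate estimation.** For one system, put $Z=\sum_{t\le T}\|u_t-Kx_t\|^2$. Let $\bar x_t$ be the trajectory under $K$ with the same noise. The difference $x_t-\bar x_t$ is driven by $B(u_t-Kx_t)$, so
$$\sum_{t\le T+1}\|x_t-\bar x_t\|^2\le\Big(\frac{\|B\|}{1-\|F\|}\Big)^2Z\le Z/3,\qquad \mathbb E\bar x_t\bar x_t^\top\preceq\tfrac{64}{55}I.\tag{13}$$
The Bellman equation gives $R(T)\ge\mathbb EZ-\mathbb Ex_{T+1}^\top Vx_{T+1}$. Using (13), we obtain
$$R(T)\ge\tfrac14\mathbb EZ-3d_x,\qquad \mathbb E\sum_{t\le T}\|u_t-K^\circ x_t\|^2\le C(\mathbb EZ+T\delta^2).\tag{14}$$

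Let $\widetilde K$ be the least squares fit of $u_t$ on $x_t$. Substitute it for $K$ in the leading term of (12), and project onto the ball of radius $\delta$ to obtain an estimator $\widetilde\Delta$. The value of $\delta$ will be the same throughout our hard family.

By Lemma 3.3(b) with $q=7$, we have $\sum_{t\le T}\bar x_t\bar x_t^\top\succeq TI/2$ with probability at least $127/128$. If also $Z\le T/8$, then (13) gives $\sum_{t\le T}x_tx_t^\top\succeq TI/4$, and hence $\|\widetilde K-K\|_F^2\le4Z/T$. In all cases $\|\widetilde\Delta-\Delta\|_F^2\le4\delta^2$, which is at most $32Z/T$ when $Z>T/8$. For small $\delta$ it follows that
$$\mathbb E\|\widetilde\Delta-\Delta\|_F^2\le C\,\mathbb EZ/T+\delta^2/16.\tag{15}$$

**The hard fleets.** For each $m\le D$, there are orthonormal matrices $E_1,\dots,E_m\in\mathbb R^{d_x\times d_u}$ with $\sum_iE_i^\top E_i\preceq(2m/d_u)I$. If $m\ge d_u$, take single-entry matrices spread evenly over the columns. Otherwise take $E_i=d_u^{-1/2}\sum_je_{i+j}e_j^\top$, with row indices modulo $d_x$.

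Divide the systems into $g$ groups as evenly as possible. Give all systems in group $a$ the dynamics $\Theta(\Delta_a)$, where
$$\Delta_a=\epsilon\sum_{i\le m}\omega_{a,i}E_i,\qquad \epsilon^4=\frac{c_0\,g\,d_u}{PTm},$$
the $\omega_{a,i}$ are independent uniform signs, and $c_0$ is a small constant. The assumption on $T$ makes $\delta^2=m\epsilon^2$ small enough for the preceding steps.

Let $\bar Z$ be the average of $\mathbb EZ$ over systems and signs. We claim that $\bar Z\ge cT\delta^2$, and may assume $\bar Z\le T\delta^2$.

Flipping $\omega_{a,i}$ changes the transition mean in group $a$ by $\pm2\epsilon E_i(u_t-K^\circ x_t)$. By the chain rule, the KL divergence between the two laws of the full history is
$$2\epsilon^2\sum_{p\in\text{group }a}\ \sum_{t\le T}\mathbb E\|E_i(u_{p,t}-K^\circ x_{p,t})\|^2 .$$
By (14), its average over $a$, $i$ and the signs is at most $C\epsilon^2PT\delta^2/(gd_u)=Cc_0\le1/8$. Pinsker's and Jensen's inequalities bound the average total variation distance by $1/4$.

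Estimating a sign incorrectly costs squared error at least $\epsilon^2$, and each group contains at least $P/(2g)$ systems. Hence the average of the left side of (15) is at least
$$\tfrac12\cdot m\epsilon^2\cdot\tfrac12\big(1-\tfrac14\big)=\tfrac3{16}\delta^2.$$
This proves the claim. By (14), some choice of signs has average regret at least
$$c\sqrt{Tmgd_u/P}-3d_x .$$

Take $(m,g)=(r-1,P)$, or take $(m,g)=(D,r)$. In the first case the systems lie in the span of $\Theta(0)$ and $r-1$ other matrices. In the second there are at most $r$ distinct systems. Both fleets therefore have rank at most $r$. The larger of the two bounds proves the theorem, since the assumption on $T$ absorbs $3d_x$. ∎

## C Proofs of Section 5

### C.1 Proof of Theorem 5.1

We use the auxiliary process of Appendix B.2, and let $C_\star$ denote constants independent of $T$. Since $n_k\ge\sqrt{\tau_k/d_u}$,
$$\varepsilon_k^2\le C_\star\Lambda^3/\sqrt{\tau_k}.\tag{16}$$
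By (9) and Lemma 3.2, the matrix $\overline{\boldsymbol\Theta}$ and the gains in epoch $k$ are within $C_\star\varepsilon_{k-1}$ of $\boldsymbol\Theta$ and the optimal gains.

Tangent spaces vary continuously on the set of rank-$r$ matrices. Self-excitation therefore bounds $s$ and $\alpha$ below by positive constants once $\varepsilon_{k-1}$ is small enough. Choose $\tau_\star>\tau_0$ to be a sufficiently large constant times $\Lambda^{12}$. For $\tau_k\ge\tau_\star$, equations (5) and (16) give
$$s\ge2\beta,\qquad\eta^2\le C_\star\Lambda^6/\tau_k,\qquad n_k\eta^2\le C_\star\Lambda^6/\sqrt{\tau_k}\le1 .$$
Every such epoch passes the test and does not explore.

Now sum (11). By (16), the epochs with $\tau_k<2\tau_\star$ contribute at most $C_\star\Lambda^3\sqrt{\tau_\star}\le C_\star\Lambda^9$ in total. Each of the $O(\Lambda)$ later epochs uses an estimate from an epoch that passed the test, and contributes at most $C_\star\Lambda^6$. ∎

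### C.2 Proof of Theorem 5.2

**Reduction to one example.** The parameter set is open. It is also connected: shrinking all weights to zero preserves stabilizability, and at zero weights every $\Phi$ is allowed.

The map $\mathcal K$ is real analytic on stabilizable pairs. Indeed, the derivative of the Riccati equation at its stabilizing solution is the invertible map $X\mapsto X-F^\top XF$, so the analytic implicit function theorem applies.

Outside a null set, the $\Phi_j$ are linearly independent and the $\theta_p$ span $\mathbb R^r$. The map
$$(\Psi,h_1,\dots,h_P)\mapsto(\Psi[\theta_p]+\Phi[h_p])_p$$
then has image $\mathcal T(\boldsymbol\Theta)$ and a kernel of dimension $r^2$. The fleet is therefore self-exciting if the solution space of
$$(\Psi[\theta_p]+\Phi[h_p])\begin{bmatrix}I\\\mathcal K(\Phi[\theta_p])\end{bmatrix}=0,\qquad p\le P,\tag{17}$$
has dimension at most $r^2$. This condition says that some minor, an analytic function of the parameters, is nonzero. A nonzero analytic function on a connected open set vanishes only on a null set. It suffices to find one parameter value satisfying the condition.

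**Choice of basis.** Write $\Phi_j=[\Phi_j^A\ \Phi_j^B]$ and $K_j=\mathcal K(\Phi_j)$. We claim that $\Phi$ can be chosen with all $\|\Phi_j^A\|<1$ so that, for every $j$,
$$(h,X)\mapsto\Phi^A[h]+XK_j\quad\text{is injective on }\mathbb R^r\times\mathbb R^{d_x\times d_u}.\tag{18}$$
By analyticity again, it suffices to treat each $j$ separately.

Take $\Phi_j^A=I/2$ and $\Phi_j^B=\left[\begin{smallmatrix}I\\0\end{smallmatrix}\right]$. Then $K_j$ has rank $d_u<d_x$. The matrices $XK_j$ thus form a $D$-dimensional space that does not contain $I/2$. Since $r+D\le d_x^2$, the remaining $\Phi_i^A$ can be chosen small so that (18) holds.

**Choice of weights.** For $j\le r$, let $\theta_j=\epsilon e_j$ and $\theta_{r+j}=e_j$. Let $\theta_p=e_1$ for $p>2r$. In the first $r$ equations of (17), substitute $h_j=\epsilon h_j'$ and divide by $\epsilon$. This does not change the dimension of the solution space. The resulting coefficients are continuous at $\epsilon=0$.

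Since $\mathcal K(0)=0$, the first $r$ limiting equations say that
$$\Psi_j+\Phi[h_j']=[0\ \ X_j]$$
for some matrices $X_j$. For $p>r$ with $\theta_p=e_j$, equation (17) becomes
$$\Phi^A[h_p-h_j']+\big(X_j+\Phi^B[h_p-h_j']\big)K_j=0 .$$
By (18), $h_p=h_j'$ and $X_j=0$. Every limiting solution is thus determined by $h_1',\dots,h_r'$, so the limiting solution space has dimension at most $r^2$. Matrix rank cannot decrease under sufficiently small perturbations, so the same holds for small $\epsilon\ne0$. ∎

## D Supporting Technical Lemmas

**Lemma D.1** (Rio [13]). For real martingale differences $X_t$ and $q\ge2$,
$$\Big\|\sum_tX_t\Big\|_{L^q}^2\le(q-1)\sum_t\|X_t\|_{L^q}^2 .$$

**Lemma D.2** (Tropp [16, Theorem I]). Let $M_j$ be independent centered $m_1\times m_2$ random matrices. Put $\chi=4(1+2\lceil\log(m_1+m_2)\rceil)$, and define the variance parameter
$$\nu=\max\Big\{\Big\|\sum_j\mathbb EM_jM_j^\top\Big\|,\ \Big\|\sum_j\mathbb EM_j^\top M_j\Big\|\Big\}.$$
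Then
$$\Big(\mathbb E\Big\|\sum_jM_j\Big\|^2\Big)^{1/2}\le\sqrt{\chi\nu}+\chi\Big(\mathbb E\max_j\|M_j\|^2\Big)^{1/2}.$$
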